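\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\RF}{\mathrm{RF}}
\newcommand{\ERR}{\mathrm{ERR}}
\newcommand{\km}{\kappa^{\mathrm m}}
\newcommand{\kd}{\kappa^{\mathrm{derm}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\erf}{erf}

\title{Sharp and Dimension-Free Error Estimates for\\ Fourier-Accelerated Mat\'ern Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
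\maketitle

\begin{abstract}
Fast summation with the non-equispaced fast Fourier transform (NFFT) replaces the kernel of a Gaussian process by its trigonometric interpolant on $m^d$ grid points. For the periodized trivariate Mat\'ern$(\frac12)$ kernel with length-scale $\ell$, Wagner, Xu, Nestler, Xi and Stoll bounded the uniform error by $8/(\pi^2\ell(m-2\sqrt3))$. We determine the exact leading constant in every dimension and prove that it is always smaller than $1/5$. We also find the exact constant for the non-periodized kernel that is used in computations, with an explicit remainder valid for all length-scales. If the highest frequency is treated symmetrically, the error is comparable to $\min\{1,(1+\min\{\ell,\sqrt d\})/(\ell m)\}$ with absolute constants. In particular, it is $\mathcal O(1/m)$ uniformly in the dimension. The analysis extends to the derivative kernel and to Mat\'ern kernels of every order.
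\end{abstract}

\noindent\textbf{Key words.} Gaussian process, Mat\'ern kernel, NFFT, trigonometric interpolation, error analysis

\noindent\textbf{MSC codes.} 65D15, 65T40, 42A15, 41A44

\section{Introduction}
A \textit{Gaussian process} (GP) with shift-invariant covariance $\kappa$, observed at points $\bm\xi_1,\dots,\bm\xi_n$, leads to the dense matrix $K=[\kappa(\bm\xi_i-\bm\xi_j)]_{i,j=1}^n$. Iterative training needs many products of $K$, and of its derivative in the length-scale $\ell>0$, with vectors. Our main example is the Mat\'ern$(\frac12)$ kernel together with this derivative,
\begin{equation*}
\km(\bm r)=\e^{-\|\bm r\|_2/\ell},\qquad \kd(\bm r)=\frac{\|\bm r\|_2}{\ell^2}\,\e^{-\|\bm r\|_2/\ell},\qquad \bm r\in\mathbb R^d.
\end{equation*}
NFFT-based fast summation \cite{PS} accelerates the products by replacing $\kappa$ with a trigonometric interpolant $\kappa_\RF$ that has $m$ nodes per coordinate. Its accuracy is governed by $\kappa_\ERR=\kappa-\kappa_\RF$.

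Wagner, Nestler and Stoll \cite{WNS} estimated this error for the trivariate Gaussian kernel. For the Mat\'ern$(\frac12)$ kernel, Wagner, Xu, Nestler, Xi and Stoll \cite[Theorems 4.4 and 4.5]{WXNXS} passed to the periodization $\tilde\kappa=\sum_{\bm l\in\Z^d}\kappa(\cdot+\bm l)$ and proved, for $d=3$,
\begin{equation}\label{eq:old}
\|\tilde\kappa^{\mathrm m}_\ERR\|_\infty\le\frac{8}{\pi^2\ell(m-2\sqrt3)},\qquad
\|\tilde\kappa^{\mathrm{derm}}_\ERR\|_\infty\le\frac{8}{\pi^2\ell^2(m-2\sqrt3)}+\frac{32}{3\pi^4\ell^4(m-2\sqrt3)^3}.
\end{equation}
The algorithm, however, interpolates $\kappa$ and not $\tilde\kappa$. The transfer in \cite[Section 4.3]{WXNXS} produces further terms, whose bounds are small for extreme length-scales but do not decrease with $m$. Barnett, Greengard and Rachh \cite[Theorem 5]{BGR} treat all dimensions and all Mat\'ern orders $\nu\ge\frac12$ for a related scheme, which truncates the Fourier series of a periodization. Their period grows with the requested accuracy, and their prefactors grow exponentially with $d$. Potts and Tasche \cite{PT} recently gave explicit uniform bounds for univariate trigonometric sampling polynomials. The estimates in \cite{WXNXS,BGR,PT} add up the moduli of the neglected terms. Remark~\ref{rem:alias} shows that, for our problem, such a sum gives neither the right constant nor a dimension-free one.

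In this paper, we work with exact formulas for the interpolation error and obtain three main results.
\begin{enumerate}
\item For the periodized kernel, the error is asymptotic to $\gamma_d/(\ell m)$ with an explicitly defined $\gamma_d\in(0.18,0.2)$. For $d\le3$, it is at most $(\gamma_d+2/m)/(\ell m)$. The derivative kernel obeys the same bound divided by $\ell$ (Theorem~\ref{thm:per}). This improves both estimates in \eqref{eq:old} for every $\ell$ and every even $m\ge4$.
\item For the kernel used by the algorithm, we find the exact constant for every $d$ and $\ell$, with an explicit remainder (Theorem~\ref{thm:total}).
\item For the symmetric form of the interpolant, we determine the error up to absolute constants, simultaneously in $d$, $\ell$ and $m\ge8$. It never exceeds $(7+\frac1{5\ell})/m$ (Theorem~\ref{thm:free}).
\end{enumerate}

Several ingredients come from earlier work. Writing radial kernels as mixtures of Gaussians goes back to Schoenberg \cite{Sch}. Carneiro, Littmann and Vaaler \cite{CLV} developed the strategy of expressing a bandlimited interpolation error of the Gaussian through theta functions, and then periodizing it or integrating over the width. They used it for univariate $L_1$ problems. Univariate limit profiles for the interpolation of $|x|^\alpha$ are classical, see Ganzburg \cite{Gan} and Revers \cite{Rev}, and we claim no novelty for our univariate profile $G_1$. Our contribution lies in relative error bounds that pass through tensor products without loss, and in the exact treatment of the boundary of the cube.

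Section~\ref{sec:setting} describes the approximation and reduces it to Gaussians. Section~\ref{sec:error} contains the error analysis, Section~\ref{sec:comp} compares the bounds, and Section~\ref{sec:concl} concludes. The technical lemmas are proved in the appendices.

\section{Fourier-Accelerated Kernel Summation}\label{sec:setting}
\subsection{Trigonometric Interpolation}
Let the data lie in $[-\frac14,\frac14)^d$, let $m$ be even, and put $\mathcal I_m=\{-\frac m2,\dots,\frac m2-1\}^d$. For a function $f$ on $[-\frac12,\frac12]^d$, set
\begin{equation}\label{eq:RF}
f_\RF(\bm r)=\sum_{\bm k\in\mathcal I_m}\Bigl(\frac1{m^d}\sum_{\bm l\in\mathcal I_m}f\bigl(\tfrac{\bm l}m\bigr)\e^{-2\pi\ii\bm k\cdot\bm l/m}\Bigr)\e^{2\pi\ii\bm k\cdot\bm r},\qquad f_\ERR=f-f_\RF .
\end{equation}
The norm $\|\cdot\|_\infty$ is taken over this cube. We call \eqref{eq:RF}, which is the approximation of \cite{WXNXS}, the \textit{standard version}. The \textit{symmetric version} replaces every factor $\e^{-\pi\ii mr_j}$ by $\cos(\pi mr_j)$. It uses the same coefficients and is real for real $f$. The error of evaluating $f_\RF$ by the NFFT is controlled separately and is not considered here.

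We use grid units throughout:
\[
\bm x=m\bm r,\qquad N=m/2,\qquad L=\ell m .
\]
In these units, the symmetric and the standard version are the tensor powers of the operators
\begin{equation}\label{eq:T}
Tf(x)=\sum_{n=-N}^{N-1}f(n)D(x-n),\qquad T^-f(x)=Tf(x)-\ii\beta(f)\sin\pi x,
\end{equation}
respectively, where
\[
D(x)=\frac{\sin\pi x}{m}\cot\frac{\pi x}m,\qquad \beta(f)=\frac1m\sum_{n=-N}^{N-1}(-1)^nf(n).
\]
As an average of cosines, $D$ satisfies $|D|\le1$. Our kernels and their symmetric interpolants are even in each variable, so for this version we may assume $\bm x\in[0,N]^d$.

\subsection{Kernels as Gaussian Mixtures}
Let $g_s(x)=\e^{-sx^2}$ and $\tilde g_s(x)=\sum_{k\in\Z}g_s(x+km)$. For a univariate function $f$, we abbreviate $\prod_{j=1}^df(x_j)$ by $\prod f$. The measure $\mathrm d\lambda(s)=s^{-3/2}\dd s/(2\sqrt\pi)$ on $(0,\infty)$ satisfies, for $z,\rho,c>0$, the standard identities
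\begin{equation}\label{eq:lambda}
\begin{aligned}
\lambda([z,\infty))&=(\pi z)^{-1/2},&\quad \int(1-\e^{-s\rho^2})\dd\lambda&=\rho,\\
\int s\,\e^{-s\rho^2}\dd\lambda&=\frac1{2\rho},& \int \e^{-s\rho^2}c\,\e^{-c^2/(4s)}\dd\lambda&=\e^{-c\rho}.
\end{aligned}
\end{equation}
Here $c\,\e^{-c^2/(4s)}\dd\lambda$ is the law of $c^2/(2Z^2)$ for a standard normal $Z$. It gives mass $\erf(c/(2\sqrt z))$ to $[z,\infty)$.

Until Section~\ref{sec:nu}, $\kappa$ stands for either $\km$ or $\ell\kd$. Taking $c=1/L$, and differentiating in $L$, gives
\begin{equation}\label{eq:mix}
\kappa(\bm r)=\int\prod g_s\dd\mu(s),\qquad \tilde\kappa(\bm r)=\int\prod\tilde g_s\dd\mu(s),
\end{equation}
where, with $v=1/(4L^2s)$, we have $\mathrm d\mu=L^{-1}\e^{-v}\dd\lambda$ for $\km$ and $\mathrm d\mu=L^{-1}(2v-1)\e^{-v}\dd\lambda$ for $\ell\kd$. Since $|2v-1|\e^{-v}\le1$ and $\E|Z^2-1|=4/\sqrt{2\pi\e}<1$, both measures satisfy
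\begin{equation}\label{eq:mu}
|\mu|\le\lambda/L,\qquad |\mu|((0,\infty))\le1,\qquad L\frac{\mathrm d\mu}{\mathrm d\lambda}(s)\to\pm1\quad(L\to\infty).
\end{equation}
The sign is $+$ for $\km$ and $-$ for $\ell\kd$. The interpolants are obtained by applying $T$ or $T^-$ to each factor in \eqref{eq:mix}.

\section{Error Analysis}\label{sec:error}
The error has two sources: the cusp of the kernel at the origin, and the kinks of its periodic continuation on the boundary of the cube. Only the first is present for $\tilde\kappa$, and we begin with it.

\subsection{Periodized Gaussians and Their Products}
By Gauss's product formula,
\[
\vartheta(s):=\sum_{n\in\Z}(-1)^n\e^{-sn^2}=\prod_{n\ge1}\tanh\frac{ns}2 .
\]
Thus $\vartheta$ increases from $0$ to $1$ on $(0,\infty)$, and $\vartheta(s)\le1-\e^{-s}$. Let $U$ be a random variable with distribution function $\vartheta$. Its law is a transform of Kolmogorov's distribution, and the following facts are classical, see \cite{BPY}. We write $\sinc x=\sin(\pi x)/(\pi x)$.

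\begin{lemma}\label{lem:U}
For $y>0$, $|x|<1$ and $p>0$,
\[
\E\,\e^{-y^2U}=\frac{\pi y}{\sinh\pi y},\qquad \E\,\e^{x^2U}=\frac1{\sinc x},\qquad
\E\,U^{-p}=\frac{4\Gamma(2p+1)}{\pi^{2p}\Gamma(p)}\sum_{n\ge0}\frac1{(2n+1)^{2p+1}} .
\]
Moreover, $\E U=\pi^2/6$, $\E U^{1/2}=\sqrt\pi\ln2$, $\E U^{-1}\le\E U^{-1/2}=\E U^{-3/2}=\sqrt\pi/2$ and $\E U^{-2}<1$. The integrals $I_p=\int\vartheta(s)s^{-p}\dd\lambda$ are finite for $p\ge0$, with $I_0=\frac12$, $I_{1/2}\le\frac14$, $I_1=\frac16$ and $I_2=\frac2{15}$.
\end{lemma}

The next lemma compares the error $\tilde a_s:=T\tilde g_s-\tilde g_s$ with the even function
\begin{equation}\label{eq:a}
a_s(x):=\frac{x\sin\pi x}\pi\int_0^s\vartheta(s-u)\e^{-ux^2}\dd u,
\end{equation}
which does not depend on $m$. Since $\vartheta$ is increasing,
\begin{equation}\label{eq:arel}
|a_s(x)|\le\vartheta(s)\,|\sinc x|\,(1-g_s(x)).
\end{equation}

\begin{lemma}\label{lem:gauss}
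Let $h_u(x)=\sum_{k\in\Z}(x+km)\e^{-u(x+km)^2}$. For $0\le x\le N$,
\begin{equation}\label{eq:atilde}
\tilde a_s(x)=\frac{\sin\pi x}\pi\int_0^s\vartheta(s-u)h_u(x)\dd u,\qquad 0\le h_u(x)\le x\,\e^{-ux^2},
\end{equation}
and $\int_0^\infty h_u(x)\dd u=\frac\pi m\cot\frac{\pi x}m$ if $x>0$. In particular, $|\tilde a_s(x)|\le|a_s(x)|$, and $\tilde a_s(x)\to a_s(x)$ as $m\to\infty$.
\end{lemma}
\begin{proof}[Proofs of Lemmas~\ref{lem:U} and \ref{lem:gauss}]
See Appendix~\ref{app:gauss}.
\end{proof}

Estimate \eqref{eq:arel} measures the error relative to $1-g_s$. Bounds of this form carry over to products of any length with the same constant.

\begin{lemma}\label{lem:prod}
Let $0\le\epsilon\le1$, $|v_j|\le u_j\le1$ and $|\delta_j|\le\epsilon(1-u_j)$ for $j=1,\dots,d$. Then
\[
\Bigl|\prod_j(v_j+\delta_j)-\prod_jv_j\Bigr|\le\prod_j(u_j+|\delta_j|)-\prod_ju_j\le\epsilon\Bigl(1-\prod_ju_j\Bigr).
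\]
\end{lemma}
\begin{proof}
Expanding the products gives the first inequality. The polynomial $P(t)=\prod_j(u_j+t(1-u_j))$ has nonnegative coefficients, so it is convex on $[0,1]$. As $P(1)=1$, the middle term is at most $P(\epsilon)-P(0)\le\epsilon(1-P(0))$.
\end{proof}

Consequently, $A_s(\bm x):=\prod(g_s+\tilde a_s)-\prod g_s$ satisfies
\begin{equation}\label{eq:A}
|A_s(\bm x)|\le\prod(g_s+|a_s|)-\prod g_s\le\vartheta(s).
\end{equation}

\begin{definition}[Error Profile]
For $\bm x\in\mathbb R^d$, let
\[
G_d(\bm x)=\int\Bigl(\prod(g_s+|a_s|)-\prod g_s\Bigr)\dd\lambda(s),\qquad \gamma_d=\max_{\bm x\in[0,1]^d}G_d(\bm x).
\]
\end{definition}
The function $G_d$ is continuous by dominated convergence. From \eqref{eq:mu} and \eqref{eq:A}, we get
\begin{equation}\label{eq:AG}
L\int|A_s(\bm x)|\dd|\mu|\le G_d(\bm x).
\end{equation}

\begin{lemma}\label{lem:gamma}
We have $\frac12-\frac1\pi\le\gamma_1\le\gamma_2\le\dots$ and $\sup_d\gamma_d<\frac15$. For all $\bm x\in\mathbb R^d$,
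\[
G_d(\bm x)\le\min\{\gamma_d,\ 0.27/\|\bm x\|_\infty\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gamma}.
\end{proof}

\subsection{Sharp Error for Periodized Kernels}
We can now replace \eqref{eq:old} by estimates with the optimal leading constant.

\begin{theorem}[Sharp Fourier Error for the Periodized Kernels]\label{thm:per}
Let $d\ge1$, $\ell>0$, and let $m\ge4$ be even. For both versions of the interpolant,
\[
\|\tilde\kappa^{\mathrm m}_\ERR\|_\infty\le\frac1{\ell m}\Bigl(\gamma_d+\frac{\tilde C_d}m\Bigr),\qquad
\|\tilde\kappa^{\mathrm{derm}}_\ERR\|_\infty\le\frac1{\ell^2m}\Bigl(\gamma_d+\frac{\tilde C_d}m\Bigr),
\]
where $\tilde C_d$ depends only on $d$, and $\tilde C_d=2$ is admissible for $d\le3$. For all $d$ and $\ell$,
\[
\lim_{m\to\infty}\ell m\|\tilde\kappa^{\mathrm m}_\ERR\|_\infty=\lim_{m\to\infty}\ell^2m\|\tilde\kappa^{\mathrm{derm}}_\ERR\|_\infty=\gamma_d .
\]
\end{theorem}
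\begin{proof}
Put $R_s=\tilde g_s-g_s$ and $\zeta=1.22/(sm^2)$. Using $\e^{-z}\le1/(\e z)$, we find for $0\le x\le N$
\[
0\le R_s(x)\le\sum_{n\ge1}\e^{-sN^2n^2}\le2\zeta,\qquad R_s(0)=2\sum_{k\ge1}\e^{-sm^2k^2}\le\zeta .
\]
Expansion in the factors $R_s(x_j)$ gives
\[
\prod T\tilde g_s-\prod\tilde g_s=\sum_{\mathcal J\subsetneq\{1,\dots,d\}}\ \prod_{j\in\mathcal J}R_s(x_j)\Bigl(\prod_{j\notin\mathcal J}(g_s+\tilde a_s)(x_j)-\prod_{j\notin\mathcal J}g_s(x_j)\Bigr).
\]
The term with $\mathcal J=\emptyset$ is $A_s(\bm x)$, and by \eqref{eq:A} each difference in parentheses has modulus at most $\vartheta(s)$.

To pass to the standard version, note that $\beta(\tilde g_s)=\vartheta(s)/m$. The discrete Fourier coefficients of $\tilde g_s$ are positive, being sums of values of a Gaussian. Hence $|T\tilde g_s|$ and $|T^-\tilde g_s|$ are bounded by $\tilde g_s(0)\le1+\zeta$. Exchanging one factor at a time, we see that in either version the error for $\prod\tilde g_s$ differs from $A_s$ by at most
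\begin{equation}\label{eq:Delta}
\Delta_s=\vartheta(s)\Bigl(\sum_{i=1}^{d-1}\binom di(2\zeta)^i+\frac dm(1+\zeta)^{d-1}\Bigr).
\end{equation}
By Lemma~\ref{lem:U}, $m\int\Delta_s\dd\lambda$ is finite. It is nonincreasing in $m$, so its value at $m=4$ is an admissible $\tilde C_d$. For $d\le3$, the values of $I_0,I_1,I_2$ give
\[
m\int\Delta_s\dd\lambda\le\frac32+\frac{1.22}m+\frac{1.22}{m^2}+\frac{2.39}{m^3}+\frac{0.6}{m^4}<2 .
\]
The upper bounds now follow from \eqref{eq:mu}, \eqref{eq:AG} and Lemma~\ref{lem:gamma}.

For the limits, fix a maximizer $\bm x\in[0,1]^d$ of $G_d$. Then $\tilde a_s(x_j)\to a_s(x_j)\ge0$. By \eqref{eq:mu}, \eqref{eq:A} and dominated convergence, $L\int A_s(\bm x)\dd\mu\to\pm\gamma_d$.
\end{proof}

Since $\frac15+\frac2m<\frac8{\pi^2}(1+\frac{2\sqrt3}m)<\frac{8m}{\pi^2(m-2\sqrt3)}$, both bounds are smaller than those in \eqref{eq:old}. The term of order $\ell^{-4}$, which dominates there for short length-scales, has disappeared.

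\begin{remark}\label{rem:alias}
The proof of the first bound in \eqref{eq:old} estimates the error by twice the sum $\Sigma_m=\sum_{\bm k\notin\mathcal I_m}\hat\kappa^{\mathrm m}(\bm k)$. This sum is also the uniform error of the truncated Fourier series of $\tilde\kappa^{\mathrm m}$. The Fourier transform $\hat\kappa^{\mathrm m}$ is the density of $\bm Z/(2\pi\ell|Z_0|)$, with independent standard normal $\bm Z\in\mathbb R^d$ and $Z_0\in\mathbb R$. It is asymptotic to a multiple of $\|\cdot\|_2^{-d-1}$, so the sum is asymptotic to the corresponding integral:
\[
\Sigma_m\sim\PP\Bigl(|Z_0|<\frac{\|\bm Z\|_\infty}{\pi\ell m}\Bigr)\sim\frac{\sqrt2\,\E\|\bm Z\|_\infty}{\pi^{3/2}}\cdot\frac1{\ell m}\qquad(m\to\infty).
\]
This constant equals $2/\pi^2>\frac15$ for $d=1$ and increases like $\sqrt{\log d}$. Thus interpolation is asymptotically more accurate than truncation in every dimension, by a factor that is unbounded in $d$.
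\end{remark}

\subsection{Total Error of the Implemented Approximation}
We turn to $\kappa$ itself. From now on $m\ge8$, and we put
\[
\tau=sN^2,\qquad \omega_s=sm\,\e^{-\tau},\qquad \eta=1+6/m^2<1.1 .
\]
Then $\omega_s\le4/(\e m)$, and $\int\omega_s\dd\lambda=1$ by \eqref{eq:lambda}. Define the boundary error $b_s$ by
\[
Tg_s=g_s+\tilde a_s+b_s\quad\text{on }[-N,N].
\]
It turns out to be a mixture of the errors $\tilde a$, centered at the boundary.

\begin{lemma}\label{lem:b}
Let $0\le x\le N$ and $y=x/N$. Let $V>0$ be a random variable with $\PP(V\ge z)=\erf(sN/\sqrt z)$.
\begin{itemize}
\item[(i)] $b_s(x)=-\e^{-\tau}\,\E\,\tilde a_{s+V}(N-x)$.
\item[(ii)] $|b_s(x)|\le\eta\,\omega_sQ(x)$, where $Q(N)=0$ and otherwise
\[
Q(x):=\min\Bigl\{G_1(N-x),\ \frac{|\sin\pi x|}{2m}\tan\frac{\pi y}2\Bigr\}\le\gamma_1y^2+\frac\pi{4m}.
\]
\item[(iii)] $|b_s(x)|\le\frac1{3m}$ and $|b_s(x)|\le\frac7m\bigl(1-g_s(x)-|a_s(x)|\bigr)$.
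\item[(iv)] $m|\beta(g_s)|\le\min\{1,\ \vartheta(s)+\eta\,\omega_s/2\}$.
\item[(v)] For fixed $t>0$ and $w\in(0,1)$, we have $m\,b_{t/m^2}(N-w)\to-t\,\e^{-t/4}G_1(w)$ as $m\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:b}.
\end{proof}

By (iii), $|Tg_s|\le g_s+|a_s|+|b_s|\le1$. In the symmetric version, we have the splitting
\begin{equation}\label{eq:split}
-\kappa_\ERR(\bm r)=\int\bigl(A_s(\bm x)+B_s(\bm x)\bigr)\dd\mu,\qquad B_s:=\prod(g_s+\tilde a_s+b_s)-\prod(g_s+\tilde a_s).
\end{equation}
By (iv), $|T^-g_s|\le(1+m^{-2})^{1/2}$ and $\int m|\beta(g_s)|\dd\lambda\le(1+\eta)/2$. Exchanging one factor at a time shows that the two versions of $\kappa_\RF$ differ by at most
\begin{equation}\label{eq:nyq}
\frac{1.05\,d}{Lm}\,(1+m^{-2})^{(d-1)/2},\qquad\text{which is at most }\frac{1.12\,d}{Lm}\text{ if }d\le m .
\end{equation}

\begin{theorem}[Sharp Fourier Error for the Implemented Kernels]\label{thm:total}
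Let $d\ge1$, $\ell>0$ and
\[
\Lambda_d(\ell)=\max\Bigl\{\gamma_d,\ \gamma_1\max_{k=1,\dots,d}\sqrt k\,\e^{-\sqrt k/(2\ell)}\Bigr\}.
\]
For even $m\ge\max\{8,d\}$ and both versions of the interpolant,
\[
\|\km_\ERR\|_\infty\le\frac1{\ell m}\Bigl(\Lambda_d(\ell)+\frac{C_d}m\Bigr),\qquad
\|\kd_\ERR\|_\infty\le\frac1{\ell^2m}\Bigl(\gamma_1\sqrt d+\frac{C_d}m\Bigr),
\]
with $C_d=8$ for $d\le3$ and $C_d=5d$ otherwise. Moreover,
\[
\lim_{m\to\infty}\ell m\|\km_\ERR\|_\infty=\Lambda_d(\ell),
\]
and $\gamma_1\sqrt d$ cannot be replaced by a smaller constant independent of $\ell$.
\end{theorem}
\begin{proof}
Let $\Lambda=\Lambda_d(\ell)$ for $\km$ and $\Lambda=\gamma_1\sqrt d$ for $\ell\kd$. As $\gamma_1\sqrt2>\frac15$, we have $\gamma_d\le\Lambda\le\sqrt d/5$ in both cases. We first work with the symmetric version.

\textit{Upper bounds.} Put $y_j=x_j/N$ and $\delta=\min\{7,(d-1)/3\}$. By \eqref{eq:A} and Lemmas~\ref{lem:prod} and \ref{lem:b}(iii),
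\[
\Pi_j:=\prod_{i\ne j}(g_s+|a_s|+|b_s|)(x_i)\le\min\Bigl\{1,\ \prod_{i\ne j}g_s(x_i)+\vartheta(s)+\frac\delta m\Bigr\}.
\]
Let $J$ be the sum of $d$ independent Bernoulli variables with means $y_1^2,\dots,y_d^2$. Convexity gives $g_s(x_i)=\e^{-\tau y_i^2}\le1-y_i^2+y_i^2\e^{-\tau}$, and therefore
\[
\sum_jy_j^2\prod_{i\ne j}g_s(x_i)\le\E\bigl[J\e^{-(J-1)\tau}\bigr].
\]
Since $|B_s|\le\sum_j|b_s(x_j)|\Pi_j$, Lemma~\ref{lem:b}(ii) yields
\begin{equation}\label{eq:B}
|B_s(\bm x)|\le\eta\gamma_1\,\E\bigl[smJ\e^{-J\tau}\bigr]+\eta\,d\,\omega_s\Bigl(\gamma_1\vartheta(s)+\frac{\gamma_1\delta+\pi/4}m\Bigr).
\end{equation}
For $k\ge1$, the integral $L\int smk\,\e^{-k\tau}\dd|\mu|$ is at most $\sqrt k$ by \eqref{eq:lambda} and \eqref{eq:mu}. For $\km$ it equals $\sqrt k\,\e^{-\sqrt k/(2\ell)}$, as one sees by differentiating the last identity of \eqref{eq:lambda} in $\rho$. Also $\int\omega_s\vartheta\dd\lambda\le2/(\e m)$. With $p=\PP(J\ge1)$, we obtain
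\[
L|\kappa_\ERR(\bm r)|\le G_d(\bm x)+\eta\Lambda p+\frac{1.1\,d}m\Bigl(0.933+\frac\delta5\Bigr).
\]
Now $p\le\min\{1,\|\bm y\|_2^2\}\le\|\bm y\|_2\le2\sqrt d\,\|\bm x\|_\infty/m$. So Lemma~\ref{lem:gamma} gives
\[
G_d(\bm x)\le(1-p)\Lambda+p\,G_d(\bm x)\le(1-p)\Lambda+0.54\sqrt d/m .
\]
Furthermore, $(\eta-1)\Lambda\le0.15\sqrt d/m$. After adding \eqref{eq:nyq}, we have for both versions
\[
m\bigl(L\|\kappa_\ERR\|_\infty-\Lambda\bigr)\le0.69\sqrt d+1.1\,d\Bigl(0.933+\frac\delta5\Bigr)+1.05\,d\,(1+m^{-2})^{(d-1)/2}.
\]
For $d\le3$, the right-hand side is at most $1.20+3.52+3.20<8$. For any $d\le m$, it is at most $(0.69+2.57+1.12)d<5d$.

\textit{Lower bounds.} By \eqref{eq:nyq}, the choice of version does not affect the limits. If $\bm x\in[0,1]^d$ maximizes $G_d$, then $L\int A_s\dd\mu\to\pm\gamma_d$ as in Theorem~\ref{thm:per}, while $L\int|B_s|\dd|\mu|\le\eta\sum_jQ(x_j)\to0$. Hence $\liminf L\|\kappa_\ERR\|_\infty\ge\gamma_d$.

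Next choose $w\in(0,1)$ with $G_1(w)=\gamma_1$. Let $\bm x$ have $k\ge1$ coordinates equal to $N-w$ and the others equal to the node $0$. Then $G_d(\bm x)\to0$, so $A_s$ does not contribute. Write $\kappa=\phi(\|\cdot\|_2)$ with $\phi(\rho)=\int\e^{-t\rho^2}\dd\sigma(t)$. Here $\sigma$ is the image of $\mu$ under $t=m^2s$ and does not depend on $m$. For fixed $t$, we have $(g_s+\tilde a_s)(N-w)\to\e^{-t/4}$, and Lemma~\ref{lem:b}(v) gives $mB_s\to-k\gamma_1t\,\e^{-kt/4}$. Since $m|B_s|\le d/3$, dominated convergence yields
\begin{equation}\label{eq:corner}
m\int B_s(\bm x)\dd\mu\to-k\gamma_1\int t\,\e^{-kt/4}\dd\sigma=\gamma_1\sqrt k\,\phi'(\sqrt k/2).
\end{equation}
For $\km$, this supplies the remaining terms of $\Lambda_d(\ell)$. For the derivative kernel and $k=d$, it gives
\[
\liminf_{m\to\infty}\ell^2m\|\kd_\ERR\|_\infty\ge\gamma_1\sqrt d\,\Bigl|1-\frac{\sqrt d}{2\ell}\Bigr|\e^{-\sqrt d/(2\ell)},
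\]
and the right-hand side tends to $\gamma_1\sqrt d$ as $\ell\to\infty$.
\end{proof}

Since $\sqrt k\,\e^{-\sqrt k/(2\ell)}\le2\ell/\e$, we have $\Lambda_d(\ell)=\gamma_d$ for $\ell\le\e/2$. In this range, the periodization predicts the leading term exactly. For $d\ge2$ and large $\ell$ it underestimates the error, which is then dominated by the corners of the cube.

The proof also shows that the error is concentrated near the origin and the boundary. For spread-out data, the matrix-vector product therefore gains almost a full power of $m$ over the entrywise estimate, which is of order $n/(\ell m)$.

\begin{corollary}
Let $m\ge\max\{8,d\}$ be even and $\varrho\ge1$. Suppose that every closed slab of width $1/m$ orthogonal to a coordinate axis contains at most $\varrho n/m$ of the $n$ data points. Then, for $\kappa\in\{\km,\ell\kd\}$, both versions and $1\le q\le\infty$, the matrix $K_\RF=[\kappa_\RF(\bm\xi_i-\bm\xi_j)]$ satisfies
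\[
\|(K-K_\RF)\bm v\|_q\le3d\varrho\,\frac{n\ln m}{\ell m^2}\,\|\bm v\|_q .
\]
\end{corollary}
\begin{proof}
Let $F(z)=\min\{0.2,0.27/z\}$. By \eqref{eq:AG}, \eqref{eq:nyq} and Lemmas~\ref{lem:gamma} and \ref{lem:b}(ii),
\[
L|\kappa_\ERR(\bm r)|\le F(|x_1|)+1.1\sum_{j=1}^dF(N-|x_j|)+1.12\,d/m .
\]
Along a row or column of the matrix, each argument of $F$ falls into $[k,k+1]$ at most $2\varrho n/m$ times, for $k=0,\dots,N-1$. So each $F$-term sums to at most $\frac{2\varrho n}m(0.2+0.27\sum_{k=1}^{N-1}\frac1k)\le0.74\frac{\varrho n}m\ln m$. This proves the claim for $q=1$ and $q=\infty$, and the Riesz--Thorin theorem gives the rest.
\end{proof}

\subsection{Estimates Uniform in the Dimension}
The remainder in Theorem~\ref{thm:total} grows with $d$. For the symmetric version, no relation between $d$ and $m$ is needed.

\begin{theorem}[Dimension-Free Two-Sided Estimate]\label{thm:free}
For the symmetric version, all $d\ge1$, all $\ell>0$ and all even $m\ge8$,
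\begin{equation}\label{eq:free}
\max\bigl\{\|\km_\ERR\|_\infty,\ \ell\|\kd_\ERR\|_\infty\bigr\}\le\frac1{5\ell m}+\frac7m\min\Bigl\{1,\frac{\sqrt d}{2\ell}\Bigr\}.
\end{equation}
Moreover,
\[
10^{-4}\,\Phi\le\|\km_\ERR\|_\infty\le7\,\Phi,\qquad \Phi=\min\Bigl\{1,\ \frac{1+\min\{\ell,\sqrt d\}}{\ell m}\Bigr\}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:b}(iii), we may apply Lemma~\ref{lem:prod} with $u_j=(g_s+|a_s|)(x_j)$, $\delta_j=b_s(x_j)$ and $\epsilon=7/m$. This gives
\begin{equation}\label{eq:Bfree}
|B_s(\bm x)|\le\frac7m\bigl(1-\e^{-s\|\bm x\|_2^2}\bigr).
\end{equation}
By \eqref{eq:lambda} and \eqref{eq:mu}, $\int|B_s|\dd|\mu|\le\frac7m\min\{1,\|\bm x\|_2/L\}$. Together with \eqref{eq:AG}, this proves \eqref{eq:free}. Since $|Tg_s|\le1$, the error $\mathcal E=\|\km_\ERR\|_\infty$ is also at most $2$. Hence $\mathcal E\le7\Phi$.

For the lower bound, recall that $\mu\ge0$ for $\km$. We have $\tilde a_s(\frac12)\ge0$ by \eqref{eq:atilde}. From $T\tilde g_s(x)=\sum_{n\in\Z}\e^{-sn^2}D(x-n)$ and $D(\frac12)\ge\frac18\cot\frac\pi{16}$, we also get
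\begin{equation}\label{eq:half}
\tilde a_s(\tfrac12)\ge D(\tfrac12)-2\sum_{n\ge1}\e^{-9n^2}-\tilde g_9(\tfrac12)\ge0.628-0.001-0.106>\tfrac12\qquad(s\ge9).
\end{equation}
By concavity, $\erf(z/6)\ge0.186\min\{1,z\}$ for $z\ge0$. We evaluate \eqref{eq:split} at $\bm x=(\frac12,0,\dots,0)$, where $Q(\frac12)\le\frac1{16}\tan\frac\pi{16}<0.0125$, and find
\begin{equation}\label{eq:low1}
\mathcal E\ge\frac12\erf\frac1{6L}-0.014\int\omega_s\dd\mu\ge0.07\min\{1,1/L\}.
\end{equation}
This settles the case $\ell<1$, in which $\Phi\le2\min\{1,1/L\}$.

Let $\ell\ge1$, and let $k$ be the largest odd integer with $k\le\min\{d,\ell^2\}$. Then $3k\ge\min\{d,\ell^2\}$, so $\Phi\le2\sqrt{3k}/L$. Let $\bm x$ have $k$ coordinates equal to $x_*=N-\frac12$ and the others equal to $0$. Lemma~\ref{lem:b}(i) gives $b_s(x_*)\le0$. As $k$ is odd, $B_s(\bm x)\le0$ for all $s$.

Consider those $s$ for which $\frac1{8k}\le\tau\le\frac1{4k}$. For them, Lemma~\ref{lem:b} and \eqref{eq:half} give
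\[
|b_s(x_*)|\ge\tfrac12\e^{-1/4}\erf\frac{sm}6\ge0.07\,sm=\frac{0.28\,\tau}m,\qquad Tg_s(x_*)\ge2g_s(x_*)-1\ge1-\frac1{2k}.
\]
Thus $|B_s(\bm x)|\ge k|b_s(x_*)|(1-\frac1{2k})^{k-1}\ge0.0175/m$. On this set $1/(4L^2s)\le k/(2\ell^2)\le\frac12$, so its $\mu$-measure is at least $\e^{-1/2}(\sqrt2-1)\sqrt{k/\pi}/\ell\ge0.14\sqrt k/\ell$. With \eqref{eq:AG} and \eqref{eq:low1}, we conclude that
\[
\mathcal E\ge\frac{\sqrt k}{500L}-\frac1{5L}\ge\frac{\sqrt k}{500L}-3\mathcal E .
\]
Hence $\mathcal E\ge\sqrt k/(2000L)\ge10^{-4}\Phi$.
\end{proof}

\subsection{Generalization to Arbitrary Mat\'ern Order}\label{sec:nu}
The Mat\'ern kernel of order $\nu>0$ is $\kappa^\nu=\phi(\|\cdot\|_2)$ with $\phi(\rho)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\sqrt{2\nu}\rho/\ell)^\nu K_\nu(\sqrt{2\nu}\rho/\ell)$. By the standard integral representation of the Bessel function $K_\nu$, it has the form \eqref{eq:mix} with the probability measure
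\[
\mathrm d\mu=\frac1{\Gamma(\nu)}\Bigl(\frac\nu{2L^2}\Bigr)^\nu s^{-\nu-1}\e^{-\nu/(2L^2s)}\dd s .
\]
Let $M_\nu=(\nu/2)^\nu\,\E U^{-\nu}/\Gamma(\nu+1)$, which is explicit by Lemma~\ref{lem:U}. For example, $M_{3/2}=\sqrt3/4$ and $M_{5/2}=5\sqrt5/18$.

\begin{theorem}[Fourier Error for Mat\'ern Kernels of Any Order]
For the symmetric version, all $\nu,\ell>0$, all $d\ge1$ and all even $m\ge8$,
\[
\|\tilde\kappa^\nu_\ERR\|_\infty\le\frac{M_\nu+C_{d,\nu}/m}{(\ell m)^{2\nu}},\qquad
\|\kappa^\nu_\ERR\|_\infty\le\frac{M_\nu}{(\ell m)^{2\nu}}+\frac1m\min\Bigl\{7,\ \frac d4\,|\phi'(\tfrac12)|\Bigr\},
\]
where $C_{d,\nu}$ depends only on $d$ and $\nu$. If $\nu>\frac12$, then
\[
\lim_{m\to\infty}m\|\kappa^\nu_\ERR\|_\infty=\gamma_1\max_{k=1,\dots,d}\sqrt k\,|\phi'(\sqrt k/2)|>0 .
\]
\end{theorem}
\begin{proof}
We bound the exponential factor in $\mathrm d\mu$ by $1$. Since $\int\vartheta(s)s^{-\nu-1}\dd s=\E U^{-\nu}/\nu$, estimate \eqref{eq:A} gives $\int|A_s|\dd\mu\le\int\vartheta\dd\mu\le M_\nu L^{-2\nu}$. All negative moments of $U$ are finite, so \eqref{eq:Delta} likewise gives $\int\Delta_s\dd\mu\le C_{d,\nu}L^{-2\nu}/m$. This proves the first estimate.

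As in \eqref{eq:corner}, $\int smk\,\e^{-k\tau}\dd\mu=\sqrt k\,|\phi'(\sqrt k/2)|/m$. The second estimate follows from the case $k=1$, the bound $|B_s|\le\eta\gamma_1d\,\omega_s\le d\,\omega_s/4$, and \eqref{eq:Bfree}.

If $\nu>\frac12$, then $m\int|A_s|\dd\mu\to0$. Since $m\omega_s\le4/\e$, the last term of \eqref{eq:B} has $\mu$-integral $o(1/m)$. So \eqref{eq:B} gives the upper limit, and \eqref{eq:corner}, whose proof applies unchanged, gives the lower limit.
\end{proof}

Thus the rate $m^{-2\nu}$ of the periodized kernel does not carry over to the implemented method when $\nu>\frac12$. Without boundary regularization as in \cite{PS}, the uniform convergence is of first order for every fixed $\ell$, although the coefficient is exponentially small as $\ell\to0$.

\section{Comparison of the Bounds}\label{sec:comp}
Table~\ref{tab} evaluates the bounds for $d=3$ at the grid sizes considered in \cite{WXNXS}, with each $\gamma_d$ replaced by $\frac15$. The entries are values of the formulas and not measured errors.

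\begin{table}[ht]
\centering
\begin{tabular}{|l|l||c|c|c|c|}
\hline
Bound & Kernel & $m=16$ & $m=32$ & $m=64$ & $m\to\infty$\\ \hline\hline
\eqref{eq:old} & periodized & 1.035 & 0.909 & 0.857 & 0.811\\
Theorem~\ref{thm:per} & periodized & 0.325 & 0.263 & 0.232 & 0.200\\
Theorem~\ref{thm:total} & implemented, $\ell\le\e/2$ & 0.700 & 0.450 & 0.325 & 0.200\\
Theorem~\ref{thm:total} & implemented, all $\ell$ & 0.847 & 0.597 & 0.472 & 0.347\\ \hline
\end{tabular}
\caption{Upper bounds for $\ell m$ times the uniform error of the trivariate Mat\'ern$(\frac12)$ kernel.}
\label{tab}
\end{table}

For the periodized kernel and small tolerances, the grid size that certifies a given accuracy drops by a factor of more than $4$. The number of Fourier coefficients then drops by a factor of more than $64$.

It was observed numerically in \cite{WXNXS} that the right-hand sides of \eqref{eq:old} also bound the errors of the implemented kernels. Theorem~\ref{thm:total} proves this for all $\ell>0$ and all even $m\ge8$, because $(0.35+\frac8m)(1-\frac{2\sqrt3}m)<0.77<8/\pi^2$.

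\section{Conclusion}\label{sec:concl}
We determined the leading term of the Fourier approximation error of the Mat\'ern$(\frac12)$ kernel in every dimension and for every length-scale, both for its periodization and for the kernel used in computations. For the symmetric interpolant, we also found the order of the error uniformly in all parameters. For additive kernels, the upper bounds can be summed over the feature windows. Only the accuracy is independent of the dimension: the method still uses $m^d$ coefficients, so small windows remain necessary for efficiency. The constants in the remainder terms and in Theorem~\ref{thm:free} have not been optimized.

\appendix
\section{Proofs of Lemmas~\ref{lem:U} and \ref{lem:gauss}}\label{app:gauss}
\begin{proof}[Proof of Lemma~\ref{lem:U}]
The series for $\vartheta$ is alternating with decreasing terms, which justifies the termwise integrations
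\[
\E\,\e^{-y^2U}=y^2\int_0^\infty\e^{-y^2s}\vartheta(s)\dd s=\sum_{n\in\Z}\frac{(-1)^ny^2}{y^2+n^2}=\frac{\pi y}{\sinh\pi y},
\]
\[
\E U^{1/2}=\int_0^\infty\frac{1-\vartheta(s)}{2\sqrt s}\dd s=\sqrt\pi\sum_{n\ge1}\frac{(-1)^{n+1}}n=\sqrt\pi\ln2 .
\]
As $1-\vartheta(s)\le2\e^{-s}$, analytic continuation gives $\E\,\e^{x^2U}$, and its expansion at $0$ gives $\E U$. For $u\ge0$ and $p>0$, the Gamma integral yields
\begin{equation}\label{eq:mom}
\E(U+u)^{-p}=\frac2{\Gamma(p)}\int_0^\infty y^{2p-1}\e^{-uy^2}\frac{\pi y}{\sinh\pi y}\dd y .
\end{equation}
Setting $u=0$ and expanding $1/\sinh\pi y=2\sum_{n\ge0}\e^{-(2n+1)\pi y}$ gives $\E U^{-p}$. The sums $\sum_{n\ge0}(2n+1)^{-q}$ equal $\pi^2/8$, $\pi^4/96$ and $\pi^6/960$ for $q=2,4,6$. Hence $\E U^{-1/2}=\E U^{-3/2}=\sqrt\pi/2$, $\E U^{-5/2}=2\sqrt\pi/3$, and $\E U^{-2}=\frac{96}{\pi^4}\sum_{n\ge0}(2n+1)^{-5}<1$. The bound for $\E U^{-1}$ follows from the Cauchy--Schwarz inequality. Finally, $I_p=\E\int_U^\infty s^{-p}\dd\lambda=\E U^{-p-1/2}/((2p+1)\sqrt\pi)$.
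\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The identity in \eqref{eq:atilde} is trivial for integer $x$. For other $x$, consider the cardinal series
\begin{equation}\label{eq:S}
S_s(x)=\sum_{n\in\Z}\e^{-sn^2}\sinc(x-n)=\frac{x\sin\pi x}\pi\sum_{n\in\Z}\frac{(-1)^n\e^{-sn^2}}{x^2-n^2}.
\end{equation}
The last expression is continuous in $s\ge0$. It equals $1$ at $s=0$, by the partial fraction expansion of $\pi/\sin\pi x$. For $s>0$, we have $(\partial_s+x^2)S_s(x)=\frac{x\sin\pi x}\pi\vartheta(s)$. Solving this differential equation gives
\begin{equation}\label{eq:Sga}
S_s=g_s+a_s .
\end{equation}
We sum \eqref{eq:Sga} over the points $x+km$, $|k|\le k_0$, and let $k_0\to\infty$. The sums $\sum_{|k|\le k_0}\sinc(x-n+km)$ converge to $D(x-n)$ by the expansion of the cotangent. They are $\mathcal O(1+|n|)$ uniformly in $k_0$, since shifting $n$ by $m$ changes only two terms. So the left-hand side tends to $\sum_n\e^{-sn^2}D(x-n)=T\tilde g_s(x)$.

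On the right-hand side, put $f(z)=z\e^{-uz^2}$. For $0\le x\le N$, the symmetric partial sums of $h_u(x)$ are
\[
f(x)-f(0)+\sum_{k=1}^{k_0}\bigl(f(km+x)-f(km-x)\bigr).
\]
They are bounded in modulus by the variation of $f$ on $[0,\infty)$, which is less than $u^{-1/2}$. Dominated convergence proves the identity in \eqref{eq:atilde}. For fixed $x>0$ and $u\ge1$, these sums are also $\mathcal O(\e^{-ux^2})$. Hence $\int_0^\infty h_u(x)\dd u=\lim\sum_{|k|\le k_0}(x+km)^{-1}=\frac\pi m\cot\frac{\pi x}m$.

By Poisson summation and Jacobi's triple product, $\tilde g_u(x)$ is a positive multiple of
\[
\prod_{n\ge1}\bigl(1+2q^{2n-1}\cos\tfrac{2\pi x}m+q^{4n-2}\bigr),\qquad q=\e^{-\pi^2/(um^2)} .
\]
It therefore decreases on $[0,N]$, and $h_u=-\tilde g_u'/(2u)\ge0$ there. For the upper bound, note that
\[
t^{-3/2}\bigl(x\e^{-x^2/(4t)}-h_{1/(4t)}(x)\bigr)
\]
solves the heat equation for $0<x<N$, $t>0$. It tends to $0$ uniformly as $t\to0$, because only terms with $|x+km|\ge N$ remain. It is nonnegative at $x=0$ and $x=N$, where $h_u$ vanishes by symmetry. By the maximum principle, it is nonnegative throughout. The last assertion of the lemma follows by dominated convergence, since $h_u(x)\to x\e^{-ux^2}$ as $m\to\infty$.
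\end{proof}

\section{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}
\textit{Lower bound.} Monotonicity follows from $G_{d+1}(\bm x,0)=G_d(\bm x)$. By \eqref{eq:S},
\[
1-S_s(\tfrac12)=\frac1\pi\sum_{n\ge1}(-1)^{n+1}\frac{1-\e^{-sn^2}}{n^2-1/4}.
\]
The moduli of the terms decrease with $n$, so we may integrate termwise. With \eqref{eq:lambda} and \eqref{eq:Sga}, we get
\[
G_1(\tfrac12)=\frac12-\frac1{2\pi}\sum_{n\ge1}(-1)^{n+1}\Bigl(\frac1{n-1/2}+\frac1{n+1/2}\Bigr)=\frac12-\frac1\pi>0.18 .
\]

\textit{Decay.} Let $X=\|\bm x\|_\infty>0$. We split off a coordinate of modulus $X$ and apply Lemma~\ref{lem:prod} to the others. This bounds the integrand of $G_d$ by $|a_s(X)|+g_s(X)\vartheta(s)$. By \eqref{eq:arel},
\[
G_d(\bm x)\le\tfrac12|\sinc X|+\int\e^{-sX^2}\vartheta(s)\dd\lambda .
\]
Since $X\e^{-sX^2}\le(2\e s)^{-1/2}$, we obtain $XG_d(\bm x)\le\frac1{2\pi}+I_{1/2}/\sqrt{2\e}<0.27$.

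If $X\ge1$, then $|\sinc X|\le\min\{1-1/X,\ 1/(\pi X)\}\le\frac14$. Lemma~\ref{lem:U} gives $\E\,\e^{-2U}<0.105$, and by the Cauchy--Schwarz inequality,
\[
\int\e^{-s}\vartheta\dd\lambda\le\frac1{2\sqrt\pi}\Bigl(\int_0^\infty\e^{-2s}\vartheta\dd s\int_0^\infty s^{-3}\vartheta\dd s\Bigr)^{1/2}=\frac{(\E\,\e^{-2U}\,\E U^{-2})^{1/2}}{4\sqrt\pi}<0.046 .
\]
So $G_d(\bm x)<0.171<\gamma_d$ for $X\ge1$. As $G_d$ is even in each variable, $G_d\le\gamma_d$ on $\mathbb R^d$.

\textit{Upper bound.} Let $0\le x<1$ and $z=x^2$. By \eqref{eq:a}, $a_s(x)=\sinc(x)\,\E[1-\e^{-z(s-U)_+}]$. By Lemma~\ref{lem:U}, $g_s(x)=\sinc(x)\,\E\,\e^{z(U-s)}$. Adding these, and writing $\alpha(s)=\E\min\{U,s\}$, we find
\[
g_s(x)+a_s(x)=\frac{\E\,\e^{z(U-s)_+}}{\E\,\e^{zU}}\le\frac1{\E\,\e^{z\min\{U,s\}}}\le\e^{-z\alpha(s)} .
\]
The first inequality holds because $\e^{zU}$ is the product of $\e^{z(U-s)_+}$ and $\e^{z\min\{U,s\}}$, which are both nondecreasing in $U$ and hence nonnegatively correlated. The second is Jensen's inequality. By continuity, the bound also holds at $x=1$. For $\bm x\in[0,1]^d$ and $\rho=\|\bm x\|_2$, we conclude that
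\[
G_d(\bm x)\le H(\rho):=\int\bigl(\e^{-\alpha(s)\rho^2}-\e^{-s\rho^2}\bigr)\dd\lambda .
\]

If $\rho\ge1$, we use $\e^{-\alpha(s)\rho^2}\le\E\,\e^{-\rho^2\min\{U,s\}}$ to get
\[
H(\rho)\le\E\bigl[\e^{-U}(\pi U)^{-1/2}\bigr]\le\bigl(\E\,\e^{-2U}\,\E U^{-1}/\pi\bigr)^{1/2}<0.18 .
\]
Now let $\rho\le1$. From \eqref{eq:lambda}, Lemma~\ref{lem:U} and $\alpha(s)\le\min\{s,\pi^2/6\}$, we have
\[
\int\alpha\dd\lambda=\frac2{\sqrt\pi}\E U^{1/2}=2\ln2,\qquad
\int\alpha^2\dd\lambda\le\frac4{3\sqrt\pi}\Bigl(\frac{\pi^2}6\Bigr)^{3/2}<1.15\cdot2\ln2 .
\]
The function $t\mapsto(1-\e^{-t\rho^2})/t$ is convex and decreasing. Jensen's inequality for the probability measure $\alpha\dd\lambda/(2\ln2)$ therefore yields
\[
H(\rho)=\rho-\int(1-\e^{-\alpha\rho^2})\dd\lambda\le f(\rho):=\rho-\frac{2\ln2}{1.15}\bigl(1-\e^{-1.15\rho^2}\bigr).
\]
The function $f$ is concave on $[0,2.3^{-1/2}]$ and convex afterwards. Direct evaluation gives
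\[
f(0.45)<0.1996,\qquad 0<f'(0.45)<0.012,\qquad f'(0.47)<0,\qquad f(1)<0.18 .
\]
Hence $f\le0.1996+0.02\cdot0.012<0.1999$ on $[0,1]$, and $\sup_d\gamma_d<\frac15$.\qed

\section{Proof of Lemma~\ref{lem:b}}\label{app:b}
(i) For $|x|\le N$, the numbers $N+|N-x+km|$, $k\in\Z$, are the numbers $|x+km|$, $k\ne0$, with the same multiplicities. The variable $V$ has the law $sm\,\e^{-s\tau/v}\dd\lambda(v)$, so \eqref{eq:lambda} gives
\[
\e^{-s(N+|w|)^2}=\e^{-\tau}\e^{-sw^2}\e^{-sm|w|}=\e^{-\tau}\,\E\,g_{s+V}(w).
\]
Summing over $w=N-x+km$, we obtain
\begin{equation}\label{eq:refl}
g_s(x)=\tilde g_s(x)-\e^{-\tau}\,\E\,\tilde g_{s+V}(N-x),\qquad|x|\le N .
\end{equation}
On $m$-periodic functions, $T$ commutes with the substitution $x\mapsto N-x$. This proves (i).

\medskip\noindent(ii) We first show that
\begin{equation}\label{eq:tail}
\PP(s+V\ge z)\le\frac{sm}{\sqrt{\pi z}}\Bigl(1+\frac6{m^2z}\Bigr)\qquad(z>0).
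\end{equation}
If $\tau\ge\frac32$, then $\e^{-s\tau/v}\le(1+s/v)^{-3/2}$. So the law of $s+V$ is dominated by $sm\,\lambda$, and \eqref{eq:tail} follows. If $\tau<\frac32$ and $z\ge2s$, then $s<6/m^2$, and the probability is at most $sm(\pi(z-s))^{-1/2}\le sm(\pi z)^{-1/2}(1+s/z)$. If $z<2s$, the inequality $1+t\ge2\sqrt t$ shows that the right-hand side of \eqref{eq:tail} is at least $\sqrt{6/\pi}>1$.

Next, \eqref{eq:mom} gives
\[
\E(U+u)^{-1/2}-\E(U+u)^{-3/2}=\frac2{\sqrt\pi}\int_0^\infty(1-2y^2)\e^{-uy^2}\frac{\pi y}{\sinh\pi y}\dd y\ge0,
\]
because $(1-2y^2)\e^{-uy^2}\ge(1-2y^2)\e^{-u/2}$ and the integral vanishes for $u=0$ by Lemma~\ref{lem:U}. Taking $U$ independent of $V$, we deduce from \eqref{eq:tail} that
\begin{equation}\label{eq:W}
\PP(s+V\ge U+u)\le\eta\,sm\,W(u),\qquad W(u):=\E\bigl(\pi(U+u)\bigr)^{-1/2}\le\tfrac12 .
\end{equation}
For $w=N-x$, Fubini's theorem applied to \eqref{eq:atilde} and \eqref{eq:a} gives
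\begin{equation}\label{eq:Ea}
\E\,\tilde a_{s+V}(w)=\frac{\sin\pi w}\pi\int_0^\infty\PP(s+V\ge U+u)\,h_u(w)\dd u
\end{equation}
and $G_1(w)=\frac{|\sin\pi w|}\pi\int_0^\infty W(u)\,w\,\e^{-uw^2}\dd u$. We insert \eqref{eq:W} into \eqref{eq:Ea}. The bound $h_u(w)\le w\e^{-uw^2}$ yields the first entry of the minimum defining $Q$. The bound $W\le\frac12$, together with the value of $\int_0^\infty h_u\dd u$, yields the second.

The partial fraction expansion of the tangent gives, for $0\le y<1$,
\[
\tan\frac{\pi y}2=\frac{4y}\pi\sum_{n\ge1}\frac1{(2n-1)^2-y^2}\le\frac{\pi y}{2(1-y^2)} .
\]
We bound the minimum by the convex combination with weights $y^2$ and $1-y^2$ and obtain
\begin{equation}\label{eq:Q}
Q(x)\le\gamma_1y^2+\frac{\pi y\,|\sin\pi x|}{4m}.
\end{equation}
This completes the proof of (ii).

\medskip\noindent(iii) The first bound follows from $|b_s|\le\eta\gamma_1\cdot4/(\e m)<1/(3m)$. For the second, $|\sin\pi x|\le\pi my/2$ and \eqref{eq:Q} give $Q(x)\le(\frac15+\frac{\pi^2}8)y^2$. Hence $|b_s(x)|\le\frac7m\tau\e^{-\tau}y^2$. On the other hand, by \eqref{eq:arel}, concavity and $s\le\tau/2$,
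\[
1-g_s(x)-|a_s(x)|\ge(1-\vartheta(s))(1-\e^{-\tau y^2})\ge\e^{-s}y^2(1-\e^{-\tau})\ge\e^{-s}y^2\tau\e^{-\tau/2}\ge\tau\e^{-\tau}y^2 .
\]

\medskip\noindent(iv) We have $m\beta(g_s)=\sum_{n=0}^{N-1}(-1)^n(g_s(n)-g_s(n+1))$, which has modulus at most $1$ because $g_s$ decreases on $[0,N]$. By \eqref{eq:refl}, also $m\beta(g_s)=\vartheta(s)-(-1)^N\e^{-\tau}\PP(s+V\ge U)$. It remains to apply \eqref{eq:W} with $u=0$.

\medskip\noindent(v) For $s=t/m^2$, we have $\tau=t/4$, $h_u(w)\to w\e^{-uw^2}$ and $\PP(s+V\ge z)/(sm)\to(\pi z)^{-1/2}$. By \eqref{eq:atilde}, \eqref{eq:tail} and Lemma~\ref{lem:U}, dominated convergence applies to \eqref{eq:Ea}. It gives $\E\,\tilde a_{s+V}(w)/(sm)\to G_1(w)$, and the claim follows from (i).\qed

\end{document}
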